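# The Rate-Distortion-Perception Trade-off: The Role of Pseudo-Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** When realism is measured in total variation distance, a lossy compressor gains nothing by transmitting a seed for a pseudo-random generator. That conclusion presumes a critic of unlimited power. We determine the trade-off for fixed-length coding of a memoryless finite-alphabet source when the critic can afford about $2^{nc}$ runs of the codec, where $n$ is the blocklength. Formally, a public random oracle is queried $2^{o(n)}$ times by the codec and $2^{nc}$ times by the critic. We give a single-letter formula for the least distortion, for every $c>0$ and all rates of compression, common randomness and decoder private randomness. Without common randomness, and with unlimited private randomness, an optimal code either transmits a seed of rate $c$ or meets the total variation constraint. The converse uses one explicit critic, which treats the codec as a black box and needs no oracle. We extend the formula to real sources of finite variance and infinite entropy under squared error. We also solve the corresponding finite-alphabet channel synthesis problem, with limited encoder randomness and unlimited decoder randomness. Finally, for finite sources with rational probabilities and without an oracle, polynomial-time codes can beat the total variation trade-off against polynomial-time critics, wherever there is a gap to close, if and only if one-way functions exist.

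## I. Introduction

A perceptual compressor maps a source $X^n$ to a reconstruction $Y^n$ that should be close to $X^n$ and should also pass for a sample of the source. The strongest form of the second requirement is that the two laws be close in total variation distance (TVD). The least rate at distortion $\Delta$ then depends on the randomness shared by the encoder and decoder. With an unlimited supply it is the rate-distortion-perception (RDP) function $R_\infty(\Delta)$ of Blau and Michaeli [2], [5]. With none it is a generally larger function $R_0(\Delta)$. Under squared error, the absence of common randomness doubles Shannon's distortion [6]. Saldi, Linder and Yüksel [3] and Wagner [4] found the intermediate trade-off; see [7] for a survey.

Hamdi, Wagner and Gündüz [1] added private randomness to this picture. They showed that the encoder's private randomness is useless at rates below the source entropy, and deduced that transmitting a seed for a pseudo-random generator cannot help. However, a small TVD protects against every test, including one that tries all seeds. This leaves open what a seed is worth against a critic of finite power, and whether some other design does better than sending one.

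We answer both questions for a critic that has the codec and can run it about $2^{nc}$ times. Computation is measured in the random oracle model [12]. With no common randomness and unlimited private randomness, our main theorem says that the least rate is

$$\min\{\,R_0(\Delta),\ R_\infty(\Delta)+c\,\}. \tag{1}$$

The second term is attained by sending a seed just too long to be guessed. No other design improves on (1), and neither does any combination of the two. The full theorem covers all rates of common randomness and decoder private randomness. For large $c$ it reduces to the trade-off of [1].

The main contribution is the converse. A code has $2^{nR}$ messages, so one might expect it to withstand every critic with $c<R$ at no cost. The encoder, however, is itself a search procedure. By re-encoding random perturbations of a reconstruction, a critic finds the message behind it in about $2^{n(R-I)}$ trials, where $I$ is the empirical mutual information between source and reconstruction. Decoding each candidate a bounded number of times then produces the auxiliary variable of the single-letter formula as a string that the critic can test.

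We also treat real sources, polynomial-time critics without an oracle, and channel synthesis. For the last problem, Cuff [13] suggested that encoder randomization might be avoidable, and [1] records this as unproved. Our region shows that it is not avoidable in general.

The closest earlier work on restricted critics is the algorithmic realism of [8]; see also [9]. There, common randomness is unnecessary against computable tests of single samples or small batches, but those tests are not handed the codec. Arora et al. [10] showed that distributions of small support can fool discriminators of bounded size. Replacing true randomness by a transmitted seed is a familiar idea, analyzed for local randomizers by Feldman and Talwar [11], and our achievability proofs use it in a standard way. We know of no earlier converse that ties the compression rate to the critic's work. Recompression is an established forensic test [14], [15]. Our search distribution is of the kind used in universal guessing [16], and our chain-rule argument is the conditioning technique of [17].

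Section II sets up the problem, and Section III proves the key lemma. Section IV states the results, and Section V proves the converse. The remaining proofs are in the appendices.

## II. Problem formulation

### A. Notation

Logarithms are to base 2, and $a^+=\max\{a,0\}$. Except in Section IV-B, the source has law $p^{\otimes n}$ on $\mathcal X^n$ with $2\le|\mathcal X|<\infty$, and $H(X)$ is the entropy of $p$. A distortion measure $d:\mathcal X^2\to[0,\infty)$ extends to strings by averaging over letters. The symbols $\hat H$ and $\hat I$ denote entropy and mutual information under the joint type of the strings concerned. We write $\|\cdot\|$ for the TVD, and $\mathrm{poly}(n)$ for a polynomial factor that does not depend on the code.

### B. Definitions

**Definition 1.** Let $R,R_c\in[0,\infty)$ and $R_d\in[0,\infty]$. An $(n,R,R_c,R_d)$ *code* consists of maps $F,G$ and random variables $J,L_e,L_d$, independent of one another and of $X^n$, with

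$$M=F(X^n,J,L_e),\qquad Y^n=G(M,J,L_d).$$

The message set has at most $2^{nR}$ elements. The variables $J$ and $L_d$ are uniform on sets of at most $2^{nR_c}$ and $2^{nR_d}$ elements. The law of $L_e$ is arbitrary, and so is that of $L_d$ if $R_d=\infty$. We write $W=(M,J)$.

**Definition 2.** The *oracle* $\Phi$ assigns an independent infinite sequence of fair bits to each finite binary string. It is independent of $(X^n,J,L_e,L_d)$. In a sequence of *oracle codes*, each evaluation of $F$ or $G$ may make $2^{o(n)}$ queries to $\Phi$.

A *$c$-critic* is a randomized procedure that reads a string in $\mathcal X^n$, makes at most $2^{nc}$ queries to $\Phi$, and accepts or rejects. It knows the description of the code, and its computation is otherwise unlimited. Its *advantage* is

$$\big|\Pr(\text{it accepts }Y^n)-\Pr(\text{it accepts }X^n)\big|,$$

where the probabilities include the choice of $\Phi$.

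The oracle models a public hash function. For a code that does not use it, the largest advantage is exactly $\|P_{Y^n}-p^{\otimes n}\|$.

**Definition 3.** For $\Delta\in[0,\infty)$, the tuple $(R,R_c,R_d,\Delta)$ is *$c$-achievable* if there is a sequence of $(n,R,R_c,R_d)$ oracle codes such that $\limsup_n\mathbb E\,d(X^n,Y^n)\le\Delta$ and the supremum of the advantage over $c$-critics tends to zero.

The results are expressed through

$$D(a,b)=\inf\big\{\mathbb E\,d(X,Y):\ X\sim p,\ Y\sim p,\ X-V-Y,\ I(X;V)\le a,\ I(Y;V)\le b\big\}. \tag{2}$$

This is $+\infty$ if $a$ or $b$ is negative. Otherwise, for finite $\mathcal X$, the infimum is attained by a finite $V$ (Lemma 11). The function $D(R,\infty)$ is the distortion-rate form of $R_\infty$, and $D(R,R)$ is that of $R_0$.

## III. A re-encoding lemma for arbitrary compressors

Given $y\in\mathcal X^n$, choose uniformly one of the joint types whose second marginal is the type of $y$. Then choose $x$ uniformly among the strings having that joint type with $y$. Call the resulting law $U(x|y)$. The standard bounds on types [18] give

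$$U(x|y)\ \ge\ (n+1)^{-|\mathcal X|^2}\,2^{-n\hat H(x|y)}\ \ge\ (n+1)^{-|\mathcal X|^2}\,2^{n\hat I(x;y)}\,p^{\otimes n}(x). \tag{3}$$

Fix a code without an oracle, and let $P$ be its induced law. Put

$$\pi(w|y)=\sum_xU(x|y)\,P(w|x).$$

This is the probability of obtaining $w$ by drawing $x$ from $U(\cdot|y)$ and encoding it with fresh copies of $J$ and $L_e$.

**Proposition 4.** For every $(n,R,R_c,R_d)$ code and every $\delta>0$, with probability at least $1-2\cdot2^{-n\delta}$,

$$\pi(W|Y^n)\ \ge\ (n+1)^{-|\mathcal X|^2}\,2^{-n(R+R_c-\hat I(X^n;Y^n)+2\delta)}. \tag{4}$$

The same statement holds with $P(W|X^n)$ in place of $\pi(W|Y^n)$.

*Proof.* Since $W$ takes at most $2^{n(R+R_c)}$ values,

$$P(W)\ge2^{-n(R+R_c+\delta)} \tag{5}$$

except with probability $2^{-n\delta}$. Let $\Lambda=U(X^n|Y^n)/p^{\otimes n}(X^n)$. Bayes' rule and the Markov chain $X^n-W-Y^n$ give

$$\pi(w|y)\ \ge\ P(w)\sum_{x:\,p^{\otimes n}(x)>0}P(x|w)\frac{U(x|y)}{p^{\otimes n}(x)}\ =\ P(w)\,\mathbb E[\Lambda\mid W=w,\,Y^n=y].$$

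By Markov's inequality, $\mathbb E[\Lambda\mid W,Y^n]\ge2^{-n\delta}\Lambda$ except with probability $2^{-n\delta}$. Together with (3) and (5), this proves (4).

The same Markov chain gives $\mathbb E[U(X^n|Y^n)/P(X^n|W)]\le1$. Hence, except with probability $2^{-n\delta}$,

$$P(W|X^n)=P(W)\,\frac{P(X^n|W)}{p^{\otimes n}(X^n)}\ \ge\ 2^{-n\delta}P(W)\Lambda,$$

and (3) and (5) apply again. ∎

## IV. The rate-distortion-perception trade-off against bounded critics

### A. Finite source alphabets

For $c\in(0,\infty)$, define

$$\Delta^*=\min\big\{D\big(R-(c-R_c)^+,\infty\big),\ D(R,R')\big\}, \tag{6}$$

where

$$R'=\begin{cases}R+R_c&\text{if }R+R_c+R_d\ge H(X),\\ R+R_c-(c-R_d)^+&\text{otherwise.}\end{cases}$$

**Theorem 5.** Consider a memoryless source on a finite alphabet, a distortion measure $d$, and $c\in(0,\infty)$.

1. If $(R,R_c,R_d,\Delta)$ is $c$-achievable, then $\Delta\ge\Delta^*$.
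2. If $\Delta^*\le\Delta<\infty$, then $(R+\varepsilon,R_c,R_d,\Delta+\varepsilon)$ is $c$-achievable for every $\varepsilon>0$, with exponentially small advantage. If $p$ has rational entries, the oracle codes can be taken to run in polynomial time.

The first part follows from a stronger statement that involves no oracle. It applies to every codec, whatever its internal structure.

**Theorem 6.** Fix $p,d,R,R_c,R_d,c$ as in Theorem 5, a real number $\Delta<\Delta^*$, and $\eta>0$. There are a constant $c'<c$ and a test, both depending only on these parameters, with the following properties. The test uses a code only by sampling its random variables and evaluating $F$ and $G$. For all large $n$ and every $(n,R,R_c,R_d)$ code, it makes at most $2^{nc'}$ evaluations, and

$$\Pr(\text{it rejects }X^n)\le\eta,\qquad \Pr\big(\text{it accepts }Y^n\text{ and }d(X^n,Y^n)\le\Delta\big)\le\eta .$$

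Theorem 6 and the first part of Theorem 5 are proved in Section V. The second part is proved in Appendix B. We note four special cases.

- For $c>H(X)$, formula (6) becomes
$$\Delta_{\rm TV}=\begin{cases}D(R,R+R_c)&\text{if }R+R_c+R_d\ge H(X),\\+\infty&\text{otherwise.}\end{cases} \tag{7}$$
Indeed, the first term of (6) is then finite only if $R+R_c>H(X)$, in which case $D(R,R+R_c)=D(R,\infty)$. For $R<H(X)$, (7) describes the region of [1, Theorem 6], as the refinement of $V$ in Scheme C of Appendix B shows.
- For $R_c=0$ and $R_d=\infty$, we obtain (1).
- For $R_c\ge c$, we obtain $D(R,\infty)$, the RDP function.
- For $R_c=R_d=0$ and $R<H(X)$, we obtain $D(R-c,\infty)$, because $I(X;Y)\le I(Y;V)$. Thus a deterministic decoder needs exactly $c$ bits per letter beyond the RDP function. The encoder can be deterministic too (Remark 15).

### B. An extension to real sources with infinite entropy

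Under a TVD constraint, a continuous source requires infinite common or decoder randomness [1]. Against a $c$-critic, finite rates suffice.

**Theorem 7.** Let $p$ be a law on $\mathbb R$ with finite variance and infinite entropy, and let $d(x,y)=(x-y)^2$. Then Theorem 5, without its assertion about running time, holds with $R'=R+R_c-(c-R_d)^+$.

The proof is in Appendix C. For the standard Gaussian source and $a,b\ge0$,

$$D(a,b)=2-2\sqrt{(1-2^{-2a})(1-2^{-2b})}.$$

This follows from the Cauchy–Schwarz inequality for $\mathbb E[X|V]$ and $\mathbb E[Y|V]$ and the Gaussian distortion-rate function, with equality for a Gaussian $V$; compare [4]. With $R_c=0$, $R_d=\infty$ and $0<\Delta<2$, the least rate is therefore

$$\frac12\log\frac2\Delta-\Big(\frac12\log\Big(2-\frac\Delta2\Big)-c\Big)^{+}.$$

A seed helps exactly when $c<\frac12\log(2-\Delta/2)$.

### C. Polynomial-time critics

Now remove the oracle. Call a sequence of codes *efficient* if $J,L_e,L_d$ are strings of fair bits and $F,G$ are computed by polynomial-time algorithms. Call it *computationally realistic* if every probabilistic polynomial-time test has advantage $n^{-\omega(1)}$.

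**Theorem 8.** Let $\mathcal X$ be finite, let $p$ have rational entries, and suppose that $R>0$ and $D(R,\infty)<\Delta<\Delta_{\rm TV}$. Then the following are equivalent.

1. There is an efficient, computationally realistic sequence of $(n,R,R_c,R_d)$ codes with $\limsup_n\mathbb E\,d(X^n,Y^n)\le\Delta$.
2. One-way functions exist.

Appendix D derives this from our coding results and the theorems of Goldreich [19] and Håstad et al. [20].

### D. Channel synthesis

Suppose that the critic also sees the source. Fix a law $p_{XY}$ on $\mathcal X^2$ with first marginal $p$. The critic must now distinguish $(X^n,Y^n)$ from a sample of $p_{XY}^{\otimes n}$ that is independent of $\Phi$. Let $R_d=\infty$, and let $L_e$ be uniform on at most $2^{nR_e}$ values. Call $(R,R_c,R_e)$ *$c$-achievable for synthesis* if the largest advantage of a $c$-critic vanishes along some sequence of oracle codes with these rates.

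**Theorem 9.** Let $\mathcal X$ be finite and $c\in(0,\infty)$. If $(R,R_c,R_e)$ is $c$-achievable for synthesis, then there is a finite $V$ with $X-V-Y$ and $(X,Y)\sim p_{XY}$ such that

$$R\ge I(X;V),\qquad R_c+\min\{R_e,\ R-I(X;V)\}\ \ge\ \min\{c,\ I(Y;V|X)\}. \tag{8}$$

Conversely, (8) implies that $(R+\varepsilon,R_c,R_e+\varepsilon)$ is $c$-achievable for synthesis for every $\varepsilon>0$.

The proof is in Appendix E. In the optimal code, the encoder uses its private randomness only as a transmitted seed. The case of large $c$ is closely related to the study of local randomness in line networks in [21]; the new content is the dependence on $c$.

Encoder randomness cannot be dispensed with here. Consider a uniform bit sent through a binary symmetric channel with crossover probability in $(0,\frac12)$, and let $R_c=R_e=0$. Then (8) forces $I(Y;V|X)=0$. Hence $p_{Y|X=x}=p_{Y|V=v}$ whenever $p(x,v)>0$, so $V$ determines $X$ and $R\ge1$. A randomized encoder needs only Wyner's common information, even under a TVD constraint [13], and this is less than $1$.

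## V. Converse proof for Theorem 5

### A. The critic

Fix $\delta\in(0,c)$, to be chosen below, and put

$$K=\lceil\delta^{-2}\log|\mathcal X|\rceil,\qquad N=\lceil2^{n(c-\delta)}\rceil .$$

The test draws $k$ uniformly from $\{0,\dots,K-1\}$ and draws independent copies $L_1,\dots,L_K$ of $L_d$. For any $w=(m,j)$, define

$$v(w)=\big(G(w,L_1),\dots,G(w,L_k)\big),$$

viewed as a string of length $n$ over the alphabet $\mathcal X^k$. On input $y$, the test proceeds as follows.

1. Reject if the type of $y$ is at TVD more than $\delta$ from $p$.
2. Draw $N$ independent samples from $\pi(\cdot|y)$. Let $\mathcal L$ be the set of values obtained.
3. Reject if $\hat I(y;v(w))>R+R_c+\delta$ for some $w\in\mathcal L$.
4. This step is run only if $R+R_c+R_d<H(X)$. Let
$$\mathcal L'=\{w\in\mathcal L:\ \hat I(y;v(w))>R+R_c+R_d-c+2\delta\}.$$
Reject if $|\mathcal L'|>2^{n(c-R_d-\delta)}$. Otherwise compute $G(w,l)$ for all $w\in\mathcal L'$ and all values $l$ of $L_d$, and reject if one of them equals $y$.
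5. Accept if no step has rejected.

The number of evaluations is at most $(K+1)N$, which is below $2^{n(c-\delta/2)}$ for large $n$. All $o(1)$ terms below are uniform over codes.

### B. Source samples are accepted

Let the input be $X^n$, and condition on $k,L_1,\dots,L_K$. There are then at most $2^{n(R+R_c)}$ strings $v(w)$, all fixed independently of the input.

Step 1 rejects with probability $o(1)$. By Lemma 10 and a union bound over all $w$, Step 3 rejects with probability at most $\mathrm{poly}(n)2^{-n\delta}$.

By the same lemma, the expected number of $w$ that exceed the threshold in Step 4 is at most $\mathrm{poly}(n)2^{n(c-R_d-2\delta)}$. So $\mathcal L'$ is too large with probability $o(1)$. Finally, when Step 4 is run, the range of $G$ has at most $2^{n(R+R_c+R_d)}$ elements and $R+R_c+R_d<H(X)$. The input therefore lies in that range with probability $o(1)$.

Thus the test rejects $X^n$ with probability $o(1)$.

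### C. Accepted reconstructions have large distortion

Let the input be $Y^n$, and put $V^n=v(W)$, where $W$ is the pair that produced $Y^n$. We establish three facts about the joint type of $(X^n,V^n,Y^n)$.

*Rate bounds.* Condition on $J,L_d,k,L_1,\dots,L_K$, which are jointly independent of $X^n$. Each of $V^n$ and $Y^n$ then ranges over at most $2^{nR}$ fixed strings. By Lemma 10, with probability $1-o(1)$,

$$\hat I(X^n;V^n)\le R+\delta,\qquad\hat I(X^n;Y^n)\le R+\delta. \tag{9}$$

With probability $1-o(1)$, the type of $X^n$ is also within $\delta$ of $p$.

*Markov chain.* Let $Y^{(i)}=G(W,L_i)$. For every realization, the chain rule gives

$$\sum_{i=0}^{K-1}\hat I\big(X^n;Y^{(i+1)}\,\big|\,Y^{(1)},\dots,Y^{(i)}\big)\le\log|\mathcal X|.$$

Replacing $Y^{(i+1)}$ by $Y^n$ does not change the law of the $i$-th term. Since $k$ is uniform, it follows that $\mathbb E\,\hat I(X^n;Y^n|V^n)\le K^{-1}\log|\mathcal X|\le\delta^2$. Hence, with probability at least $1-\delta$,

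$$\hat I(X^n;Y^n|V^n)\le\delta. \tag{10}$$

*Dichotomy.* Suppose that (4) holds and that $\hat I(X^n;Y^n)>R+R_c-c+4\delta$. Then $N\pi(W|Y^n)\ge2^{n\delta}/\mathrm{poly}(n)$. The conditional probability that $W\notin\mathcal L$ is $(1-\pi(W|Y^n))^N=o(1)$.

Now suppose that $W\in\mathcal L$ and the test accepts. Step 3 gives $\hat I(Y^n;V^n)\le R+R_c+\delta$. If Step 4 is run, then also $W\notin\mathcal L'$, since otherwise that step would reject, either by the count or by finding $Y^n=G(W,L_d)$. In both cases $\hat I(Y^n;V^n)\le R'+2\delta$.

So, outside an event of probability $o(1)$, acceptance implies

$$\hat I(X^n;Y^n)\le R+R_c-c+4\delta\quad\text{or}\quad\hat I(Y^n;V^n)\le R'+2\delta. \tag{11}$$

Let $\mathcal Q_\delta$ be the set of laws $q_{XVY}$, with $V$ on any finite alphabet, whose marginals $q_X,q_Y$ are within $\delta$ of $p$ and whose information quantities satisfy (9), (10) and (11). We have shown that

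$$\Pr\big(\text{the test accepts }Y^n\text{ and the joint type is not in }\mathcal Q_\delta\big)\le\delta+o(1). \tag{12}$$

We claim that, for small $\delta$, every $q\in\mathcal Q_\delta$ has $\mathbb E_q\,d(X,Y)>\Delta$. Suppose otherwise, and take counterexamples along a sequence $\delta\to0$. By Lemma 11 we may assume that $V$ takes at most $|\mathcal X|^2+2$ values. Pass to a convergent subsequence on which the same alternative of (11) holds.

The limit law has both marginals equal to $p$, satisfies $X-V-Y$, and has distortion at most $\Delta$. Under the first alternative,

$$I(X;Y)\le\min\{R,\ R+R_c-c\}=R-(c-R_c)^+,$$

and the choice $V=Y$ in (2) gives $D(R-(c-R_c)^+,\infty)\le\Delta$. Under the second, $I(X;V)\le R$ and $I(Y;V)\le R'$, so $D(R,R')\le\Delta$. Either conclusion contradicts $\Delta<\Delta^*$.

Choose such a $\delta$ with $\delta<\eta$. The claim, (12) and Section V-B prove Theorem 6. ∎

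### D. Oracle codes

Suppose that $(R,R_c,R_d,\Delta)$ is $c$-achievable and that $\Delta<\Delta'<\Delta^*$. By Markov's inequality,

$$\Pr\big(d(X^n,Y^n)\le\Delta'\big)\ge\gamma-o(1),\qquad\gamma=1-\Delta/\Delta'>0.$$

For each realization of $\Phi$ we have a code in the sense of Definition 1. Apply Theorem 6 with $\Delta'$ and $\eta=\gamma/4$, and average over $\Phi$. The test makes at most $2^{nc'+o(n)}$ oracle queries, so it is a $c$-critic for large $n$. Its advantage is at least $\gamma/2-o(1)$, a contradiction. This proves the first part of Theorem 5. ∎

## VI. Conclusion

Against a critic that can run the codec about $2^{nc}$ times, a key of rate $c$ shared by the two terminals replaces all common randomness. The part of the key that is not already shared can be sent in the message. Whenever any code beats the distortion $D(R,R+R_c)$, this scheme is optimal. The reason is that the encoder lets the critic recover any message with less excess rate.

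The black-box converse is unconditional. Achievability against exponential budgets is proved in the random oracle model, for critics with no precomputed advice about the oracle. Such advice, variable-length codes and sources with memory remain to be treated.

## Appendix A. Some standard lemmas

Alphabets are finite unless stated otherwise.

**Lemma 10** (types [18]). Fix strings $t^n$ and $v^n$. Let the letters $Y_i$ be independent with laws $q(\cdot|t_i)$. Then, for every real $a$,

$$\Pr\big(\hat I(Y^n;v^n|t^n)>a\big)\le(n+1)^{|\mathcal T||\mathcal V||\mathcal Y|}\,2^{-na}.$$

**Lemma 11** (support lemma [18]). Let $X,Y$ take values in $\mathcal X$, and let $V$ be arbitrary. Then $V$ can be replaced by a variable with at most $|\mathcal X|^2+2$ values, without changing the law of $(X,Y)$ or any of $I(X;V)$, $I(Y;V)$ and $I(X;Y|V)$.

**Lemma 12** (soft covering [13]). Fix $q_{TVY}$ and $r>I(Y;V|T)$. Draw $T^n\sim q_T^{\otimes n}$, and then at least $2^{nr}$ conditionally independent words $V^n(i)\sim q_{V|T}^{\otimes n}(\cdot|T^n)$. The expected TVD between $q_{Y|T}^{\otimes n}(\cdot|T^n)$ and the average over $i$ of $q_{Y|VT}^{\otimes n}(\cdot|V^n(i),T^n)$ tends to zero.

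## Appendix B. Achievability proof for Theorem 5

### A. Two preliminary lemmas

The first lemma is a version of the constructions in [3], [4].

**Lemma 13.** Let $X-V-Y$, with $V$ finite and $X,Y\sim p$. Let $R_1>I(X;V)$, $R_2\ge0$, $R_1+R_2>I(Y;V)$ and $\varepsilon>0$. For all large $\ell$, there is a code of blocklength $\ell$, with $\lfloor\ell R_1\rfloor$ message bits, $\lfloor\ell R_2\rfloor$ common bits and stochastic encoder and decoder, such that $Y^\ell\sim p^{\otimes\ell}$ exactly and

$$\mathbb E\,d(X^\ell,Y^\ell)\le\mathbb E\,d(X,Y)+\varepsilon,$$

$$H(M,J)\ge\ell(R_1+R_2-\varepsilon),\qquad\big|H(Y^\ell|M,J)-\ell H(Y|V)\big|\le\ell\varepsilon .$$

If $p$ is rational, all transition probabilities can be taken rational.

*Proof.* Draw words $v(m,j)$ independently from $p_V^{\otimes\ell}$. Under a law $Q$, let $(M,J)$ be uniform, and obtain $X^\ell$ and $Y^\ell$ by passing $v(M,J)$ independently through $p_{X|V}^{\otimes\ell}$ and $p_{Y|V}^{\otimes\ell}$. By Lemma 12 and the law of large numbers, there are codebooks for which, as $\ell\to\infty$,

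$$\|Q_{X^\ell J}-p^{\otimes\ell}Q_J\|\to0,\qquad\|Q_{Y^\ell}-p^{\otimes\ell}\|\to0,$$

$$\mathbb E_Q\,d(X^\ell,Y^\ell)\to\mathbb E\,d(X,Y),\qquad\ell^{-1}H_Q(Y^\ell|M,J)\to H(Y|V).$$

Use sufficiently fine rational approximations of $Q_{M|X^\ell J}$ and $Q_{Y^\ell|MJ}$ as encoder and decoder. The induced law is within $o(1)$ of $Q$ in TVD. Follow the decoder by the kernel of a maximal coupling between its output law and $p^{\otimes\ell}$; this kernel can be taken rational if $p$ is. The output law is now exact, and the joint law has moved by $o(1)$. All alphabets have size $2^{O(\ell)}$, so entropies have moved by $o(\ell)$. ∎

**Lemma 14.** Suppose that a run of an oracle code queries $\Phi$ only at distinct points $Z_1,\dots,Z_r$. For every $\gamma>0$, each $c$-critic has advantage at most

$$\|P_{Y^n}-p^{\otimes n}\|+\sum_{i=1}^r\Big[\Pr\big(P(Z_i|Y^n)>2^{-n(c+\gamma)}\big)+2^{-n\gamma}\Big].$$

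*Proof.* Run the code, answering each new query with a fresh sequence. Take an independent oracle $\Phi'$, and obtain $\Phi$ by overwriting it at the $Z_i$ with those answers. This produces the correct joint law of $\Phi$ and the run.

On input $Y^n$, the critic behaves identically with $\Phi$ and with $\Phi'$, unless with $\Phi'$ it queries some $Z_i$. Since $\Phi'$ is independent of the run, the critic's acceptance probability with $\Phi'$ is within $\|P_{Y^n}-p^{\otimes n}\|$ of that on a source sample.

Given $\Phi'$ and the critic's coins, its queries form a list of at most $2^{nc}$ points that depends only on $Y^n$. The points of this list with conditional probability at most $2^{-n(c+\gamma)}$ have total conditional probability at most $2^{-n\gamma}$. ∎

### B. Three schemes

Each scheme fixes a *base code* from Lemma 13 and applies it to $\lfloor n/\ell\rfloor$ consecutive blocks. The decoder draws the remaining letters, fewer than $\ell$ in number, from $p$. If all coins used for this are independent, then $Y^n\sim p^{\otimes n}$ and the distortion tends to that of the base code. We take $J$ to consist of $\lfloor nR_c\rfloor$ bits.

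**Scheme A: a transmitted seed.** Let $(X,Y)$ attain the first term of (6), assumed finite, and put $I=I(X;Y)$. Then $I\le R$ and $R+R_c-I\ge c$. Use the base code with $V=Y$, $R_1=I+\varepsilon$ and $R_2=H(X)$.

The encoder draws and transmits a seed $S$ of $\lfloor n(R-I+\varepsilon)\rfloor$ fair bits. Both terminals query $Z=(S,J)$. The answer supplies the common bits and the decoder's coins for all blocks. The total rate is at most $R+2\varepsilon$, and $L_d$ is unused.

The answer is independent of $Z$, so $Y^n$ is independent of $Z$. Moreover, $Z$ consists of at least $n(c+\varepsilon)-2$ fair bits. Lemma 14 with $\gamma=\varepsilon/2$ gives an exponentially small advantage.

**Scheme B: a pseudo-random decoder.** Replace $R_d$ by $\min\{R_d,c\}$, and let $L_d$ have $\lfloor nR_d\rfloor$ bits. Let $(X,V,Y)$ attain $D(R,R+R_c+R_d-c)$, assumed finite. Use the base code with $R_1=R+3\varepsilon$ and $R_2=R_c$, taking its common bits from $J$.

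The decoder obtains its coins from $\Phi(Z)$, where $Z$ lists all block messages, all common bits used, and $L_d$. The blocks are i.i.d. and independent of $L_d$. In each block,

$$H(M,J|Y^\ell)=H(M,J)-\ell H(X)+H(Y^\ell|M,J)\ \ge\ \ell\big(R+R_c-I(Y;V)+\varepsilon\big).$$

Since $I(Y;V)\le R+R_c+R_d-c$, the mean of $-\log P(Z|Y^n)$ is at least $n(c+\varepsilon)-O(1)$. Hoeffding's inequality and Lemma 14, with $\gamma=\varepsilon/2$, give an exponentially small advantage.

**Scheme C: no oracle.** Scheme B attains the second term of (6), except possibly when $R_d<c$ and $R+R_c+R_d\ge H(X)$. In that case, let $(X,V,Y)$ attain $D(R,R+R_c)$.

Append to $V$ the output of an independent erasure channel with input $Y$. This preserves the Markov chain and $I(X;V)$. Choose the erasure probability so that $I(Y;V)=\min\{R+R_c,H(X)\}$. Then $H(Y|V)\le R_d$.

Use the base code with $R_1=R+\varepsilon$, $R_2=R_c$ and $\ell>2/\varepsilon$. The Knuth–Yao algorithm [22] samples a finite law of entropy $h$ from fair bits, and the number of bits it uses has mean at most $h+2$ and an exponential tail. Here the mean per block is at most $\ell(R_d+\varepsilon)+2<\ell(R_d+2\varepsilon)$.

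So $\lfloor nR_d\rfloor+\lfloor2\varepsilon n\rfloor$ bits suffice for the decoder, except with exponentially small probability. It takes the first portion from $L_d$, and the encoder transmits the rest. If the bits run out, it outputs a fixed string. The rate is at most $R+3\varepsilon$, and $\|P_{Y^n}-p^{\otimes n}\|$ is exponentially small.

Since $\varepsilon$ is arbitrary, these schemes prove achievability. For rational $p$, the base code is a fixed rational table, and the seed rates can be replaced by nearby rationals. Stopping each sampling operation after $n$ steps changes the law by an exponentially small amount and gives polynomial running time. ∎

**Remark 15.** If $R<H(X)$, the encoder in Scheme A needs no private randomness. As in the derandomization of [1] and the hashing of plaintexts in [23], let it take $S$ and all its coins from a second query, at the point $(X^n,J)$ marked with a distinct prefix.

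The pairs $(X^\ell,Y^\ell)$ in different blocks are i.i.d. and independent of $J$, with $I(X^\ell;Y^\ell)\le\ell(I+\varepsilon)$. Hence the mean of $-\log P(X^n,J|Y^n)$ is at least

$$n\big(H(X)-I-\varepsilon+R_c\big)-O(1)\ \ge\ n\big(c+H(X)-R-\varepsilon\big)-O(1).$$

For $\varepsilon<H(X)-R$, Hoeffding's inequality and Lemma 14 with $r=2$ apply.

## Appendix C. Proof of Theorem 7

Let $\kappa_i$ clip its argument to $[-i,i]$ and round it down to a multiple of $2^{-i}$. Then

$$|\kappa_i(x)-\kappa_i(y)|\le|x-y|+2^{-i},\qquad e_i:=\big(\mathbb E(X-\kappa_i(X))^2\big)^{1/2}\to0,\qquad H(\kappa_i(X))\to\infty .$$

To *lift* a quantized letter means to draw from $p$ conditioned on its cell.

Let $\Delta_i^*$ be the value of (6) for the source $\kappa_i(X)$. For large $i$, the corresponding $R'$ equals $R+R_c-(c-R_d)^+$, whether $R_d$ is finite or infinite. Quantizing $X$ and $Y$ in (2) preserves the Markov chain and does not increase either mutual information. Lifting them independently preserves the chain and both informations. Minkowski's inequality therefore gives

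$$\sqrt{\Delta_i^*}\le\sqrt{\Delta^*}+2^{-i},\qquad\sqrt{\Delta^*}\le\sqrt{\Delta_i^*}+2e_i .$$

Thus $\Delta_i^*\to\Delta^*$.

*Converse.* A code for $p$ yields one for the quantized source: the encoder first lifts its input using private randomness, and the decoder quantizes its output. Any critic for the new code gives one for the original, with the same advantage and number of queries. Theorem 5 then gives $(\sqrt\Delta+2^{-i})^2\ge\Delta_i^*$. Let $i\to\infty$.

*Achievability.* Apply Scheme A or B to the quantized source. Let the decoder lift its output using an unused infinite subsequence of $\Phi(Z)$. Then $Y^n\sim p^{\otimes n}$, and the conditional law of $Z$ given the output is unchanged. So Lemma 14 applies as before. The root mean square error increases by at most $2e_i$, which is small for large $i$. ∎

## Appendix D. Proof of Theorem 8

We use two published results, both for probabilistic polynomial-time tests.

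- One-way functions exist if and only if pseudo-random generators exist, and then generators of any polynomial stretch exist [20].
- If two polynomial-time samplable ensembles are computationally indistinguishable, and their TVD is bounded away from zero for all large $n$, then pseudo-random generators exist [19].

Assume statement 2. The function $D(\cdot,\infty)$ is convex and finite on $[0,\infty)$, hence continuous at $R>0$. Lemma 13 therefore gives a rational base code with message rate below $R$ and distortion below $\Delta$.

Run it as in Scheme A, with a seed of $\lfloor\varepsilon n\rfloor$ bits for a small rational $\varepsilon>0$. Replace the oracle's answer by the output of a generator on that seed. The pair $(X^n,Y^n)$ is computationally indistinguishable from the pair obtained with truly random bits. For the latter pair, $Y^n$ is exponentially close to $p^{\otimes n}$. This proves computational realism. The expected frequency of each pair of letters also changes negligibly, so the distortion bound holds.

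Assume statement 1, and take $\Delta<\Delta'<\Delta_{\rm TV}$. Apply Theorem 6 with $\Delta'$ and any $c>H(X)$. As in Section V-D, $\|P_{Y^n}-p^{\otimes n}\|$ is bounded away from zero for all large $n$. Both laws can be sampled in polynomial time up to exponentially small error, and they are computationally indistinguishable. The two cited results give statement 2. ∎

## Appendix E. Proof of Theorem 9

### A. Converse

Condition on $\Phi$, and define $K,N,k$ and $v(w)$ as in Section V. On input $(x,y)$, the test rejects if the joint type is more than $\delta$ from $p_{XY}$. Otherwise it forms $\mathcal L$ by encoding $x$ itself $N$ times, with fresh copies of $J$ and $L_e$. It rejects if some $w\in\mathcal L$ satisfies

$$\hat I(x,y;v(w))>R+R_c+\delta\quad\text{or}\quad\hat I(y;v(w)|x)>R_c+R_e+\delta. \tag{13}$$

There are at most $2^{n(R+R_c)}$ values of $w$, and at most $2^{n(R_c+R_e)}$ of them can arise from a given $x$. By Lemma 10, a sample of $p_{XY}^{\otimes n}$ is rejected with probability $o(1)$. After averaging over $\Phi$, achievability implies the same for $(X^n,Y^n)$.

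Every possible value of $W$ satisfies $P(W|X^n)\ge2^{-n(R_c+R_e)}$. Combine this with the second part of Proposition 4. Outside an event of probability $o(1)$, either $W\in\mathcal L$ or

$$R_c+\min\{R_e,\ R-\hat I(X^n;Y^n)\}\ge c-4\delta. \tag{14}$$

The proofs of (9) and (10) are unchanged. Hence, for each small $\delta$, there is a joint type whose $(X,Y)$ marginal is within $\delta$ of $p_{XY}$, which satisfies (9) and (10), and for which either (14) holds or both inequalities in (13) fail.

Use Lemma 11 and let $\delta\to0$ along a subsequence. The first alternative gives (8) with $V=Y$. The second gives $X-V-Y$ with

$$R\ge I(X;V),\qquad R+R_c\ge I(X;V)+I(Y;V|X),\qquad R_c+R_e\ge I(Y;V|X),$$

which also implies (8).

### B. Achievability

Let $s=\min\{R_e,R-I(X;V)\}+\varepsilon$. The encoder transmits a seed $S$ of $\lfloor ns\rfloor$ private bits. Put $Z=(S,J)$.

With unlimited randomness, the channel $p_{V|X}$ can be synthesized at rate $I(X;V)+\varepsilon$, in the sense that $\|P_{X^nV^n}-p_{XV}^{\otimes n}\|\to0$ [13, Theorem II.1]. Run such a code with all its coins taken from $\Phi(Z)$. The decoder then passes $V^n$ through $p_{Y|V}^{\otimes n}$ using $L_d$. The total rate is at most $R+2\varepsilon$.

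Suppose that $c\le I(Y;V|X)$. Then $Z$ has at least $n(c+\varepsilon)-2$ bits and is independent of $(X^n,Y^n)$. The proof of Lemma 14, applied to the input $(X^n,Y^n)$, shows that the advantage vanishes.

Suppose instead that $I(Y;V|X)<c$. Then $Z$ has at least $n(I(Y;V|X)+\varepsilon)-2$ bits. Given $X^n$, the words $V^n(z)$ that the different values $z$ would produce are i.i.d. over the choice of $\Phi$. Couple them with independent samples of $p_{V|X}^{\otimes n}(\cdot|X^n)$, so that the expected fraction of disagreements tends to zero. Lemma 12 with $T=X$ now gives

$$\mathbb E_\Phi\big\|P_{X^nY^n|\Phi}-p_{XY}^{\otimes n}\big\|\to0 .$$

The advantage therefore vanishes even for a critic that knows all of $\Phi$. Since $\varepsilon$ is arbitrary, the proof is complete. ∎
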